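# Minimax Regret of Multiuser Channel Access under Reactive Primary User Emulation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cognitive base station assigns $M$ of $K$ independent Bernoulli channels in each slot, choosing among $S$ admissible assignments. An attacker then sees the assignment and makes at most $\xi$ channels look busy, where $1\le\xi<M$. We measure regret against the throughput that could be guaranteed if the idle probabilities were known. If the attacker also senses the assigned channels, the minimax regret is $\Theta(\sqrt{(M-\xi)ST})$ for every family of $S\ge3$ assignments and all large horizons $T$. Thus one forged signal per slot makes the assignments as hard to learn as unrelated arms, even with per-channel feedback. For $\xi\le M/3$, as $T$ and then $M,S$ grow, the coefficient of $\sqrt{MST}$ lies between $1/2$ and $1/\sqrt2$, and it equals $1/2$ if the guaranteed throughput is known. For even $M$ and on an explicit set of instances, robustness to this attacker forces $\Omega(\log T)$ plays of every assignment even when no attack occurs. If the attacker cannot sense, all assignments are admissible, and the $M$-th largest idle probability is at least $\kappa$, the minimax regret is $\widetilde\Theta(\sqrt{K^{\xi+1}T})$ for fixed $M\ge\xi+2$, fixed $\kappa\in(0,1/2]$, $K>2M$ and large $T$.**

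***Index Terms*—Cognitive radio, combinatorial semi-bandit, minimax regret, primary user emulation.**

## I. Introduction

A cognitive base station (CBS) that serves $M$ secondary users (SUs) on $K$ licensed channels has $S=\binom KM$ possible assignments. Learning a good one is feasible because each SU reports on its own channel, and that report is informative about every assignment containing the channel. Regret is therefore polynomial in $K$ and $M$, in both stochastic and adversarial environments [2]–[4].

Ye and Wang [1] seek order optimal access in an unknown environment that may contain a primary user (PU) emulation attacker. This attacker forges PU signals on $\xi$ channels, and the SUs cannot tell them from real ones. They take the attacker to be oblivious. They set aside attackers that react to the CBS, because against those the regret relative to the best action in hindsight can be linear.

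Their multiuser model nevertheless leaves something to learn. When $M>\xi$, even an attacker that sees the current assignment cannot block every SU. A CBS that knew the idle probabilities could guarantee a certain throughput. We ask what it costs to reach that throughput without knowing them. The answer depends on whether the attacker senses the channel states before acting. For independent Bernoulli channels, our contributions are as follows.

- Against a *sensing* attacker, the minimax regret is $\Theta(\sqrt{(M-\xi)ST})$ with universal constants. This holds for every $1\le\xi<M$, every family of $S\ge3$ assignments, and $T\ge700M^4S/(M-\xi)$. With all assignments admissible and $K=2M$, a single forged signal per slot makes the regret exponential in $M$.
- For $\xi\le M/3$, in the limit of large $T$ and then large $M,S$, we determine the leading constant within a factor $\sqrt2$. We determine it exactly when the guaranteed throughput is known.
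- The exponential cost persists when the attacker is absent. For even $M$, any horizon-free algorithm with regret $O(T^\alpha)$, $\alpha<1$, against sensing attackers of strength one must play every assignment $\Omega(\log T)$ times on an explicit set of attack-free instances.
- Against a *blind* attacker, which sees the assignment but not the states, correlations between the reports restore polynomial regret for fixed $\xi$. We assume that all assignments are admissible and that $M$ channels have idle probability at least a known constant $\kappa\le1/2$. For fixed $M\ge\xi+2$, $K>2M$ and large $T$, the minimax regret is $\widetilde\Theta(\sqrt{K^{\xi+1}T})$, compared with $\Theta(\sqrt{K^MT})$ under sensing.

Section II discusses earlier work, and Section III gives the model. The algorithms are in Section IV and all proofs are in Section V. Section VI concludes.

## II. Related Work

Without attacks, the optimal logarithmic regret for multiple plays is a sum over channels [2]. If the attack is chosen before the assignment is drawn, online mirror descent has regret $O(\sqrt{MKT})$ [3]. Logarithmic and square-root guarantees with polynomial coefficients can be obtained together [4], [5]. Learning under jamming is studied in [6], [7], and medium access under reactive jamming in [8]. Corruption-robust bandit bounds [9] grow with the total corruption, which here may be $\xi T$.

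Our benchmark is the maximin regret of imprecise bandits [10] and robust decision making [11]. Related notions appear in [12]–[14]. Running Tsallis-INF [15] on all actions gives maximin regret $O(M\sqrt{ST})$, as in [13]. An upper bound proportional to $\sqrt{ST}$ is therefore not new. What we show is that per-channel feedback cannot improve the dependence on $S$. We also find the dependence on $M$ and $\xi$.

Exponential lower bounds are known in other models. Zhao *et al.* [16] obtain one for linear Stackelberg games. The result closest in form to ours is that of Han, Wang and Chen [17], who prove rates $\widetilde\Theta(\sqrt{K^dT})$ and $\widetilde\Theta(\sqrt{K^MT})$ for adversarial combinatorial bandits with polynomial and non-polynomial rewards. Their learner observes one aggregate reward. Ours observes every assigned channel, and all but $\xi$ of its observations are exact. Hiding a few good items from a group query also underlies threshold group testing [18].

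Several tools are borrowed. Algorithm 1 uses optimistic initial values [19], and the analysis of Algorithm 2 uses a supermartingale of Azéma–Yor type [20]. One epoch count for Algorithm 3 is the elliptical potential argument used in [21]. The lower bounds use standard change of measure [22]. The main new ingredients are the two couplings in Lemmas 1 and 2 and the algebraic inequality in Lemma 3.

## III. System Model and Problem Formulation

### A. System Model

The states $s_k(t)\in\{0,1\}$ are independent across channels and slots. Channel $k$ is idle, $s_k(t)=1$, with unknown probability $\mu_k$. The action space $\mathcal A$ is a family of $S$ subsets of $\{1,\dots,K\}$, each of size $M$. We fix $1\le\xi<M$ and write $m=M-\xi$.

In slot $t$ the CBS selects $a_t\in\mathcal A$. The attacker then selects $\Omega_t\subseteq a_t$ with $|\Omega_t|\le\xi$. The CBS observes only
$$r_k(t)=s_k(t)\mathbb 1(k\notin\Omega_t),\qquad k\in a_t,$$
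and earns $g_t=\sum_{k\in a_t}r_k(t)$.

### B. Environment Regime

The attacker knows $\mu$, the algorithm, the horizon and the past, and it may randomize.

1) *Stochastic regime:* $\Omega_t$ is always empty.

2) *Sensing regime:* $\Omega_t$ may depend on $a_t$ and on the current states of the channels in $a_t$.

3) *Blind regime:* $\Omega_t$ may depend on $a_t$ but not on the current states. Here $\mathcal A$ consists of all $M$-subsets.

### C. Problem Formulation

Let $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ be the ordered idle probabilities. The values of the sensing and blind regimes are
$$V(\mu)=\max_{a\in\mathcal A}\mathbb E\Big(\sum_{k\in a}s_k-\xi\Big)_+,\qquad V_b(\mu)=\sum_{i=\xi+1}^M\mu_{(i)}.$$
A CBS that knows $\mu$ secures the value in expectation in every slot, and the attacker can prevent it from earning more. The cost of not knowing $\mu$ is thus
$$R(T)=TV(\mu)-\mathbb E\sum_{t=1}^Tg_t,\qquad R_b(T)=TV_b(\mu)-\mathbb E\sum_{t=1}^Tg_t.$$
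Let $R^\star(T)$ be the infimum over algorithms of the supremum of $R(T)$ over $\mu$ and sensing attackers. Define $R^\star_V(T)$ in the same way for algorithms that are told $V(\mu)$.

## IV. Proposed Algorithms

The first two algorithms are for the sensing regime and use only total rewards. They have a scale parameter $\sigma\in\{\sqrt M/2,\sqrt{2m}\}$.

**Algorithm 1: Credit index.** The input is a nondecreasing sequence $c_t>0$.

1. Play each action once.
2. In each later slot $t$, play an action maximizing $(W_a+c_t)/N_a$. Here $N_a$ is its number of earlier plays and $W_a$ is the total reward from them.

**Algorithm 2: Least evidence.** The inputs are $T$ and $V=V(\mu)$.

1. Set $L_a=0$ for all $a$, and let $\lambda_t=\sigma^{-1}\sqrt{S/(T-t+1)}$.
2. In slot $t$, play an action minimizing $L_a$, and add $\lambda_t(V-g_t)-\lambda_t^2\sigma^2/2$ to $L_{a_t}$.

The third algorithm uses an identity that a blind attacker cannot disturb. From now on $B$ denotes a set of $\xi+1$ channels. For an interval $I$ of slots during which $B\subseteq a_t$, define
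$$F_{I,B}(v)=\sum_{t\in I}\prod_{k\in B}\big(v_k-r_k(t)\big),\qquad \bar F_{I,B}(v)=\sum_{t\in I}\prod_{k\in B}\big(v_k-\mu_k\mathbb 1(k\notin\Omega_t)\big).$$
In the blind regime, each summand of $\bar F$ is the conditional mean of the corresponding summand of $F$ given the past, $a_t$ and $\Omega_t$. Some channel of $B$ is unattacked in every slot, so
$$\bar F_{I,B}(\mu)=0.\tag{1}$$
Given $\xi$, $T$ and $\kappa\in(0,1]$, put
$$J=\binom K{\xi+1},\quad d=2^{\xi+1},\quad \eta=\frac{\kappa}{10M(\xi+1)},\quad\gamma=\frac{\kappa\eta}4,\quad\beta=\sqrt{\log(4dJT^3)},$$
$$n_0=\lceil4\beta^2\gamma^{-2\xi-2}\rceil,\quad\Lambda=\sqrt{\lfloor d\log_2(1+T)\rfloor+1},\quad\Gamma=\beta\Big(M+\frac{2(\Lambda+1)}{\kappa^{\xi+1}}\binom M{\xi+1}\Big).$$

**Algorithm 3: Optimism with moment tests.**

1. For each $B$, play an action containing $B$ during an interval $I_B$ of $n_0$ slots.
2. Let $\mathcal U$ consist of those $u\in[0,1]^K$ with $u_{(M)}\ge\kappa$ such that, for every $B$:
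   - $F_{I_B,B}(u)<\beta\sqrt{n_0}$, and
   - $F_{I_B,B}(v)>\beta\sqrt{n_0}$ for all $v\in[0,1]^B$ with $v_k\ge u_k+\gamma$ throughout $B$.
3. Start an epoch. Choose $u\in\mathcal U$ with $V_b(u)\ge\sup_{\mathcal U}V_b-1/T$, and let $a$ index its $M$ largest coordinates. Play $a$ until the slots $I$ of this epoch satisfy $\sum_{t\in I}(V_b(u)-g_t)>\Gamma\sqrt{|I|}$.
4. If some $B\subseteq a$ has $|F_{I,B}(u)|>\Lambda\beta\sqrt{|I|}$, *charge* the epoch to one such $B$, and keep only those $v\in\mathcal U$ with $|F_{I,B}(v)|\le\beta\sqrt{|I|}$. Otherwise delete all $v$ with $\|v-u\|_\infty\le4\gamma$. Return to step 3.

The algorithm stops at slot $T$, and plays arbitrarily if $\mathcal U$ becomes empty.

## V. Regret Analysis

Write $\mathrm{kl}$ for the Bernoulli divergence. We use the following standard fact [22]. When an algorithm is run in two environments $P$ and $P'$, the divergence between its histories up to a bounded stopping time is the $P$-expected sum of the per-slot divergences. This sum is at least $\mathrm{kl}(P(E),P'(E))$ for every event $E$ determined by that history.

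### A. Sensing Regime: Upper Bounds

**Theorem 1.** For every $\mathcal A$, $\mu$ and sensing attacker, and either choice of $\sigma$:

(a) Algorithm 1 with $c_t=\sigma\sqrt{t/S}$ has $R(T)\le2\sigma\sqrt{ST}+mS$.

(b) Algorithm 1 with $c_t=\sigma\sqrt{T/(2S)}$ has $R(T)\le\sigma\sqrt{2ST}+mS$.

(c) Algorithm 2 has $R(T)\le\sigma\sqrt{ST}+mS(1+\log T)$.

With $\sigma=\sqrt M/2$, version (a) needs no knowledge of $T$, $\xi$ or $\mu$.

*Proof:* Let $a^\star$ attain $V$. Let $f$ be the minimum of $m$ and the number of busy channels in $a^\star$ in slot $t$. Then $V=m-\mathbb Ef$, and $V-g_t\le f-\mathbb Ef$ whenever $a_t=a^\star$. We claim that
$$\mathbb E\big[e^{\lambda(V-g_t)}\mid\text{past},\,a_t=a^\star\big]\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\ge0).\tag{2}$$
For $\sigma^2=M/4$ this is the bounded differences inequality.

For $\sigma^2=2m$, note that omitting one channel lowers $f$ by at most one, and that these decrements sum to at most $f$. Such a self-bounding function satisfies $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le(e^\lambda-\lambda-1)\mathbb Ef$ [23, Thm. 6.12]. This is at most $m\lambda^2$ for $\lambda\le1$. For $\lambda>1$, use $f\le m$.

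*Algorithm 1.* Let $W^\star_n$ be the total reward from the first $n$ plays of $a^\star$, and put
$$Z_t=\max_{n\ge1}\Big(V-\frac{W_n^\star+c_t}{n}\Big)_+,$$
where $n$ ranges over the plays up to the horizon and an empty maximum is zero. Then $Z_t$ is nonincreasing in $t$. Ville's inequality and (2) with $\lambda=2z/\sigma^2$ give $\mathbb P(Z_t>z)\le e^{-2zc_t/\sigma^2}$. Hence $\mathbb EZ_t\le\sigma^2/(2c_t)$.

Suppose $a$ is played $n\ge2$ times, last in slot $\tau$. Its index in that slot is at least the index of $a^\star$, which is at least $V-Z_\tau$. So its first $n-1$ plays earned at least $(n-1)(V-Z_\tau)-c_\tau$, and
$$\sum_{t:a_t=a}(V-g_t)\le m+c_T+\sum_{t:a_t=a}Z_t.$$
This also holds for $n\le1$. Summing over $a$ gives $R(T)\le S(m+c_T)+\sum_t\sigma^2/(2c_t)$, which yields (a) and (b).

*Algorithm 2.* Let $L_a(t)$ be the value of $L_a$ after slot $t$, and let $\ell_t=\max_{0\le t'\le t}\min_aL_a(t')$. By induction, at most one action has $L_a(t)<\ell_t$, and if there is one it is played next. Thus $a_t\ne a^\star$ implies $L_{a^\star}(t-1)\ge\ell_{t-1}$.

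The process $\ell_t+\exp(L_{a^\star}(t)-\ell_t)$ starts at 1 and is a supermartingale. Indeed, by (2), updating $L_{a^\star}$ does not increase its conditional mean. If $\ell$ then rises, it stays at most $L_{a^\star}(t)$, and $\ell+e^{L-\ell}$ is nonincreasing in $\ell$ for $\ell\le L$. Therefore
$$\mathbb E\big[\ell_{t-1}+\mathbb 1(a_t\ne a^\star)\big]\le1.\tag{3}$$

Let $D_t=\sum_{a\ne a^\star}L_a(t)$. Only a minimizer is ever updated, and $\lambda_t$ increases with $t$, so $D_t\le S(\ell_{t-1}+m\lambda_t)$. Set $1/\lambda_{T+1}=0$ and
$$b_t=S\Big(\frac1{\lambda_t}-\frac1{\lambda_{t+1}}\Big)=\sigma\sqrt S\big(\sqrt{T-t+1}-\sqrt{T-t}\big)\ge\frac{\lambda_t\sigma^2}2.$$
Plays of $a^\star$ have nonpositive expected regret. Summation by parts now gives
$$R(T)\le\mathbb E\sum_t\Big(\frac{D_t-D_{t-1}}{\lambda_t}+\frac{\lambda_t\sigma^2}2\mathbb 1(a_t\ne a^\star)\Big)\le\sum_tb_t\,\mathbb E\big[\ell_{t-1}+m\lambda_t+\mathbb 1(a_t\ne a^\star)\big].$$
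Part (c) follows from (3), $\sum_tb_t=\sigma\sqrt{ST}$ and $b_t\lambda_t\le S/(T-t+1)$. ∎

### B. Sensing Regime: Lower Bounds

**Theorem 2.** For every $1\le\xi<M$ and every $\mathcal A$ with $S\ge3$,
$$R^\star(T)\ge R^\star_V(T)\ge\min\Big\{\frac{mT}{768M^2},\ \frac{\sqrt{mST}}{30}\Big\},\tag{4}$$
$$\liminf_{T\to\infty}\frac{R^\star_V(T)}{\sqrt{MST}}\ge\frac{\theta_S}2\,\mathbb P\big(\mathrm{Bin}(M-1,\tfrac12)\ge\xi\big),\qquad\theta_S=\frac{2(S-1)^2}{S(2S-1)}\,S^{-1/(S-1)}.\tag{5}$$

Combining (4) with Theorem 1(b) for $\sigma=\sqrt{2m}$ gives
$$\tfrac1{30}\sqrt{mST}\le R^\star(T)\le3\sqrt{mST}\qquad\text{for }T\ge700M^4S/m.$$
If $\xi\le M/3$, the right side of (5) tends to $1/2$ as $M,S\to\infty$. With $\sigma=\sqrt M/2$, Theorem 1(c) matches this constant for $R^\star_V$, and Theorem 1(b) gives $1/\sqrt2$ for $R^\star$.

The proof rests on the following lemma. It says that a single slightly worse channel in an assignment lets the attacker conceal the quality of all $M$ channels. Let $Q_x$ be the law of the set obtained by making each of $M$ channels idle independently with probability $x$, and then deleting $\xi$ uniformly chosen idle channels (all of them if there are fewer).

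**Lemma 1.** Let $0<q\le1/2$, $p=1-q$, $\Delta=q/(8M)$ and $0\le\varepsilon\le q/(32M^2)$. Suppose each assigned channel is *good*, with idle probability $p$, or *bad*, with idle probability $p-\Delta$. If at least one is bad, a sensing attacker can make the observation have law exactly $Q_{p-\varepsilon}$.

*Proof:* Let $P$ be the true law of the idle set, and let $P_0$ be the product law with all probabilities equal to $p-\varepsilon$. A *move with label $k$* sends mass from a set $X\ni k$ to $X\setminus\{k\}$, or to $X\setminus\{k\}$ with one new channel added. We write $P-P_0$ as the net effect of such moves, by passing through a sequence of product laws.

Fix a bad channel $j$. For each good channel $i$ in turn, raise its probability from $p-\varepsilon$ to $p$, and lower that of $j$ from its current value $y$ to $y-2\varepsilon$. Since $2M\varepsilon\le\Delta$, all probabilities remain in $[p-\Delta,p]$. On the coordinates $i,j$, this step is effected by three moves with label $j$:

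| Move | Mass |
|---|---|
| $\{j\}\to\{i\}$ | $\varepsilon$ |
| $\{i,j\}\to\{i\}$ | $(2p-y)\varepsilon$ |
| $\{j\}\to\emptyset$ | $(2q-1+y)\varepsilon$ |

The masses are nonnegative and sum to $2\varepsilon$. Each is multiplied by the current probability of the configuration of the other channels. After these steps, lower each bad channel $k$ in turn to $p-\Delta$, using moves $X\to X\setminus\{k\}$ of total mass at most $\Delta$.

We next bound the mass leaving a set $X$. Under every intermediate law, a configuration of any collection of channels has at most $(1+\frac1{8M})^M<2$ times its $P_0$-probability. Under $P_0$, each of the two source states in the table has probability at least $q/4$, and each channel is idle with probability at least $1/4$. Summed over all steps, the mass leaving $X$ with any given label is therefore at most
$$\Big(M\cdot\frac{2\cdot2\varepsilon}{q/4}+\frac{2\Delta}{1/4}\Big)P_0(X)\le\frac{P_0(X)}M.\tag{6}$$

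This allows all the moves to be made at once. Draw $X\sim P_0$. If $X$ is empty, let $X'=Y=\emptyset$. Otherwise draw $k\in X$ uniformly and let $X'=X\setminus\{k\}$. The pair $(X,k)$ has probability at least $P_0(X)/M$. By (6), we can route this probability along the moves from $X$ with label $k$, using their prescribed masses and leaving the remainder at $X$. Call the destination $Y$.

The net effects of the steps telescope, so $Y\sim P$. Moreover $X'\subseteq Y$ and $|Y\setminus X'|\le1$. The attacker observes $Y$, samples $X'$ from its conditional law given $Y$, and blocks $Y\setminus X'$. It then blocks $\min\{\xi-1,|X'|\}$ uniformly chosen channels of $X'$. The result has law $Q_{p-\varepsilon}$. ∎

*Proof of Theorem 2:* For $G\in\mathcal A$, let the channels of $G$ be good and all others bad. Put $v(x)=\mathbb E(\mathrm{Bin}(M,x)-\xi)_+$. Then $V=v(p)$ for every $G$, so knowing $V$ does not help to identify $G$. Also
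$$v'(x)=M\,\mathbb P(\mathrm{Bin}(M-1,x)\ge\xi).$$

Fix numbers $\varepsilon_t\in[0,q/(32M^2)]$. In environment $P_G$, the attacker produces $Q_p$ when $G$ is played. Every other action contains a bad channel, and there it produces $Q_{p-\varepsilon_t}$ by Lemma 1.

Compare this with a reference process in which every action returns $Q_{p-\varepsilon_t}$. By data processing, the divergence of $Q_{p-\varepsilon}$ from $Q_p$ is at most $M\,\mathrm{kl}(p-\varepsilon,p)$. Let $\pi_t=S^{-1}\sum_GP_G(a_t=G)$. Apply change of measure to the event $\{a_t=G\}$, average over $G$, and use the joint convexity of $\mathrm{kl}$. This gives
$$\mathrm{kl}(1/S,\pi_t)\le\frac MS\sum_{t'<t}\mathrm{kl}(p-\varepsilon_{t'},p).\tag{7}$$
The regret averaged over $G$ equals
$$\sum_t\big(v(p)-v(p-\varepsilon_t)\big)(1-\pi_t).\tag{8}$$

*Proof of (4).* Take $q=m/(4M)$ and
$$\varepsilon_t=\varepsilon=\min\Big\{\frac q{32M^2},\sqrt{\frac{qS}{6MT}}\Big\}.$$
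Since $\mathrm{kl}(p-\varepsilon,p)\le\varepsilon^2/(pq)$ and $p\ge3/4$, the right side of (7) is at most $2/9$. Pinsker's inequality gives $\pi_t\le1/S+1/3\le2/3$.

For $x\in[p-\varepsilon,p]$ we have $1-x\le m/(2M)$, so Markov's inequality for the number of busy channels gives $v'(x)\ge M/2$. Thus (8) is at least $M\varepsilon T/6$, which implies (4).

*Proof of (5).* Take $q=1/2$ and fix $x_0\in(0,1)$. Set $\varepsilon_t=\frac12\sqrt{S/(M(T-t))}$ for $t\le x_0T$, and $\varepsilon_t=0$ afterwards. These values are admissible for large $T$.

Since $\mathrm{kl}(\frac12-\varepsilon,\frac12)=2\varepsilon^2+O(\varepsilon^4)$, the right side of (7) is $-\frac12\log(1-t/T)+o(1)$, uniformly for $t\le x_0T$. Also
$$\mathrm{kl}(1/S,\pi)\ge\frac1S\log\frac1S+\frac{S-1}S\log\frac{S-1}{S(1-\pi)}.$$
Therefore
$$1-\pi_t\ge(1-o(1))\,\frac{S-1}S\,S^{-1/(S-1)}(1-t/T)^{S/(2S-2)}.$$
Substituting into (8) and dividing by $\sqrt{MST}$ gives a lower limit of at least
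$$\frac{v'(1/2)}{2M}\cdot\frac{S-1}S\,S^{-1/(S-1)}\int_0^{x_0}(1-x)^{1/(2S-2)}dx.$$
Letting $x_0\to1$ proves (5). ∎

### C. Stochastic Regime

Let $M$ be even, and put
$$\delta=\frac1M+\frac1{M^3},\qquad x=\frac{1-\delta}2,\qquad\rho=\frac{1+\delta}{1-\delta}\le\frac{13}3.$$
Let $N_G(T)$ count the plays of $G$ in the first $T$ slots.

**Theorem 3.** Let $M$ be even, $\xi=1$ and $\alpha\in(0,1)$. Suppose an algorithm does not use the horizon and satisfies, for every $\mu$, $R(T)=O(T^\alpha)$ uniformly over sensing attackers. Then in the stochastic regime, for every $\mu\in[x-\frac1{5M^3},x]^K$ and every $G\in\mathcal A$,
$$\liminf_{T\to\infty}\frac{\mathbb EN_G(T)}{\log T}\ge\frac{(1-\alpha)M}6.$$

For example, let all assignments be admissible, and put $M$ channels at the upper endpoint and the rest at the lower one. The ordinary stochastic regret is then asymptotically at least $(1-\alpha)(S-1)\log T/(30M^2)$. Without the robustness requirement, $O(KM^3\log T)$ is attainable [2]. So the best-of-both-worlds guarantees of [4], [5] cannot be extended to sensing attackers.

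**Lemma 2.** Let $M$ be even. Suppose at most $M-1$ channels have idle probabilities $\rho\mu_k$, where $\mu_k\le x$. By blocking at most one of them, a sensing attacker can make them look independent with idle probabilities $\mu_k$.

*Proof:* First take exactly $M-1$ channels with $\mu_k=x$, so that $\rho\mu_k=1-x$. Let $X\sim\mathrm{Bin}(M-1,1-x)$ and $Y\sim\mathrm{Bin}(M-1,x)$. For $0\le i\le M-2$ and the even integer $n=2i+2-M$,
$$\log\frac{\mathbb P(X-1=i)}{\mathbb P(Y=i)}=2n\operatorname{artanh}\delta-2\operatorname{artanh}\frac nM.$$
The inequality $M\delta\le1+\delta^2$ says that $2\operatorname{artanh}\delta\le\operatorname{artanh}(2/M)$. By convexity, the displayed expression is nonpositive for $n\ge2$. It is odd in $n$.

The value $-1$ is taken only by $X-1$, and $M-1$ only by $Y$. Hence the two mass functions cross once, and $X-1\le Y\le X$ in the stochastic order. The quantile coupling realizes both inequalities at once. Deleting $X-Y\in\{0,1\}$ uniformly chosen idle channels then leaves independent Bernoulli$(x)$ states.

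In general, multiply coordinate $k$ of both coupled vectors by the same independent Bernoulli$(\mu_k/x)$ variable, and discard unneeded coordinates. The attacker samples the second vector conditionally on the first. ∎

*Proof of Theorem 3:* Let $\mu'_k=\rho\mu_k$ on $G$ and $\mu'_k=\mu_k$ elsewhere. Then
$$V(\mu')\ge\sum_{k\in G}\mu'_k-1\ge Mx+\frac{1-\rho/5}{M^2}\ge Mx+\zeta,\qquad\zeta=\frac2{15M^2}.$$

Let $n=\lceil T^\alpha\rceil$, and define an environment $P'$ with idle probabilities $\mu'$ as follows. On actions other than $G$, the attacker uses Lemma 2 to reproduce the attack-free environment $P$ with probabilities $\mu$. It leaves the first $n$ plays of $G$ alone. On later plays of $G$ it blocks an idle channel whenever there is one.

The expected regret per slot in these three cases is at least $\zeta$, $-1$ and $0$, respectively. For $E=\{N_G(T)<n\}$, it follows that $\zeta(T-n)P'(E)-n\le O(T^\alpha)$. Thus $P'(E)=O(T^{\alpha-1})$.

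Stop at the $n$-th play of $G$ or at slot $T$, whichever comes first. By data processing, each play of $G$ contributes divergence at most
$$M\,\mathrm{kl}(x,1-x)\le\frac{2M\delta^2}{1-\delta^2}\le\frac6M.$$
Consequently,
$$\frac6M\,\mathbb E_PN_G(T)\ge P(E)\log\frac1{P'(E)}-\log2.$$
Along any sequence of horizons with $\mathbb E_PN_G(T)=O(\log T)$, Markov's inequality gives $P(E)\to1$. The claim follows. ∎

### D. Blind Regime

**Theorem 4.** If $\mu_{(M)}\ge\kappa$, then against every blind attacker Algorithm 3 satisfies
$$R_b(T)\le C_{\xi,\kappa}\,M^{2\xi+1}\sqrt{K^{\xi+1}T}\,\log^{3/2}(KT),$$
where $C_{\xi,\kappa}$ depends only on $\xi$ and $\kappa$.

For fixed $\xi$ and $\kappa$, this is polynomial in $K$ and $M$. The instances behind (4) have all idle probabilities above $1/2$, so for $\kappa\le1/2$ the same assumption would not help against a sensing attacker.

The first lemma shows that, near the truth, a shortfall in reward must appear as a violation of (1).

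**Lemma 3.** Let $a$ index the $M$ largest coordinates of $u\in[0,1]^K$. Suppose $u_k\ge\kappa$ and $|u_k-\mu_k|\le4\gamma$ on $a$, and put $e_k=1-\mu_k/u_k$. There are numbers $c_B\in[-2,2]$ such that, for every $\Omega\subseteq a$ with $|\Omega|\le\xi$,
$$V_b(u)-\sum_{k\in a\setminus\Omega}\mu_k\le\sum_{B\subseteq a}c_B\prod_{k\in B\setminus\Omega}e_k.\tag{9}$$

*Proof:* All sets and indices in this proof lie in $a$. We have $|e_k|\le\eta$ and $M\eta\le\kappa/20$. For any set $C$ with $|C|\le\xi+1$,
$$\sum_{B\not\subseteq C}\eta^{|B\setminus C|}\le\sum_{j\ge1}\binom{\xi+1}j(M\eta)^j\le e^{\kappa/10}-1\le\frac\kappa9.\tag{10}$$

Let $\psi_{B,k}(\theta)=\theta e_k$ for $k\in B$, and $\psi_{B,k}(\theta)=1-(1-\theta)e_k$ otherwise. Define a square matrix indexed by $(\xi+1)$-subsets:
$$\Psi_{B',B}=\int_0^1\prod_{k\notin B'}\psi_{B,k}(\theta)\,d\theta.$$
Every $\psi_{B,k}$ has derivative $e_k$. So for $|\Omega|=\xi$, the product rule gives
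$$\sum_{k\notin\Omega}e_k\Psi_{\Omega\cup\{k\},B}=\Big[\prod_{k\notin\Omega}\psi_{B,k}(\theta)\Big]_{\theta=0}^{\theta=1}=\prod_{k\in B\setminus\Omega}e_k.\tag{11}$$
The product vanishes at $\theta=0$ because $B\not\subseteq\Omega$.

The diagonal entries of $\Psi$ are within $(1+\eta)^M-1\le1/19$ of one. The other entries satisfy $|\Psi_{B',B}|\le\frac{20}{19}\eta^{|B\setminus B'|}$. By (10), every absolute row sum of $\Psi-\mathrm{Id}$ is below $1/2$. Put $w_B=\min_{k\in B}u_k$ and $c=\Psi^{-1}w$. Then $\|c\|_\infty\le2$.

Write $h(\Omega)=\sum_{k\notin\Omega}u_k-V_b(u)\ge0$. The left side of (9) is $\sum_{k\notin\Omega}u_ke_k-h(\Omega)$.

If $|\Omega|=\xi$, the right side of (9) equals $\sum_{k\notin\Omega}w_{\Omega\cup\{k\}}e_k$ by (11). Exchanging $k$ with the member of $\Omega$ of smallest $u$-value shows that $0\le u_k-w_{\Omega\cup\{k\}}\le h(\Omega)$. So the left side minus the right side is at most $(M\eta-1)h(\Omega)\le0$.

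If $|\Omega|<\xi$, then $h(\Omega)\ge\kappa$, and the left side is at most $-19\kappa/20$. By (10), the right side is at least $-2\kappa/9$. ∎

The second lemma bounds the number of well-separated candidates.

**Lemma 4.** Suppose any two members of $\mathcal U\subseteq[0,1]^K$ differ by at least $\gamma$ in at most $2\xi$ coordinates. Then a subset of $\mathcal U$ with pairwise sup-norm distances above $4\gamma$ has at most $\Pi=\big((K+1)(2\xi^2+1)/\gamma^2\big)^\xi$ members.

*Proof:* Fix $u^0\in\mathcal U$. Let $D(u)$ and $D'(u)$ be the sets of coordinates where $|u_k-u^0_k|$ is at least $\gamma$ and at least $2\gamma$, respectively. Both have at most $2\xi$ elements.

Start with $L=\emptyset$. While some $u^i\in\mathcal U$ has a set $E_i=D'(u^i)\setminus L$ of size at least $\xi+1$, add $D(u^i)$ to $L$. The sets $E_i$ are disjoint.

Suppose step $\xi+1$ occurs. Then $D(u^{\xi+1})$ has at most $\xi-1$ elements in the current $L$, so it misses some $E_i$ with $i\le\xi$. Also $D(u^i)$ misses $E_{\xi+1}$. Thus $u^i$ and $u^{\xi+1}$ differ by more than $\gamma$ on $E_i\cup E_{\xi+1}$, which has at least $2\xi+2$ elements. This is a contradiction.

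Hence $|L|\le2\xi^2$, and every $D'(u)$ has at most $\xi$ elements outside $L$. So there are at most $(K+1)^\xi(2\xi^2+1)^\xi$ possible sets $D'(u)$. Divide $[0,1]$ into at most $1/\gamma$ intervals of length at most $4\gamma$. Two vectors with the same $D'$, whose coordinates on $D'$ fall in the same intervals, are within $4\gamma$ of each other. ∎

*Proof of Theorem 4:* We proceed in four steps.

*Concentration.* With probability at least $1-1/T$, for all intervals $I$, all $B$ assigned throughout $I$, and all $v\in[0,1]^B$,
$$|F_{I,B}(v)-\bar F_{I,B}(v)|<\beta\sqrt{|I|},\qquad\Big|\sum_{t\in I}\Big(g_t-\sum_{k\in a_t\setminus\Omega_t}\mu_k\Big)\Big|<M\beta\sqrt{|I|}.\tag{12}$$
To see this, apply the Azuma–Hoeffding inequality to the rewards and at each of the $d$ vertices of $[0,1]^B$, multiplying the latter summands by $\mathbb 1(B\subseteq a_t)$. At a vertex, each summand ranges over an interval of length one. The union bound costs at most $4dJT^2e^{-2\beta^2}\le1/T$. Multi-affinity in $v$ extends the bound to the whole cube. Assume (12) from now on.

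*The true vector survives.* By (1), $\mu$ passes the first test of step 2 and every moment constraint of step 4. It passes the second test of step 2, because for the vectors $v$ considered there, $\bar F_{I_B,B}(v)\ge n_0\gamma^{\xi+1}\ge2\beta\sqrt{n_0}$.

Suppose a completed, uncharged epoch had $\|u-\mu\|_\infty\le4\gamma$. Then $|\bar F_{I,B}(u)|\le(\Lambda+1)\beta\sqrt{|I|}$ for all $B\subseteq a$. Summing (9) over the epoch gives
$$\sum_{t\in I}(V_b(u)-g_t)\le M\beta\sqrt{|I|}+\sum_{B\subseteq a}\frac{c_B\bar F_{I,B}(u)}{\prod_{k\in B}u_k}\le\Gamma\sqrt{|I|}.$$
This contradicts the stopping rule. So $\mu$ is never deleted.

*There are few epochs.* If $u$ and $v$ pass step 2, then $v_k\ge u_k+\gamma$ cannot hold throughout any $B$, and likewise with $u$ and $v$ exchanged. Lemma 4 therefore bounds the number of completed, uncharged epochs by $\Pi$.

Now fix $B$, and let $(I_i,u^i)$ be the epochs charged to it. Let $f_i\in\mathbb R^d$ list the vertex values of $F_{I_i,B}/(\beta\sqrt{|I_i|})$. Let $\phi_i$ be the probability vector of multi-affine interpolation weights at $u^i$. Step 4 ensures that
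$$|\langle f_i,\phi_i\rangle|>\Lambda,\qquad|\langle f_j,\phi_i\rangle|\le1\quad(j<i).$$
Each slot contributes $\pm1$ to $F$ at exactly one vertex, so $\sum_i\|f_i\|_2^2\le\sum_i|I_i|\le T$.

Put $\Sigma_i=\mathrm{Id}+\sum_{j<i}f_jf_j^\top$. Then $\phi_i^\top\Sigma_i\phi_i\le i$, and Cauchy–Schwarz gives $f_i^\top\Sigma_i^{-1}f_i\ge\Lambda^2/i$. So the determinant at least doubles at each step $i\le\Lambda^2$. It never exceeds $(1+T)^d<2^{\Lambda^2}$. Hence fewer than $\Lambda^2$ epochs are charged to $B$.

*Summation.* Step 1 costs at most $M\min\{T,Jn_0\}\le M\sqrt{Jn_0T}$. Each epoch has $V_b(u)\ge V_b(\mu)-1/T$, and its shortfall relative to $V_b(u)$ is at most $\Gamma\sqrt{|I|}+M\le2\Gamma\sqrt{|I|}$. Failure of (12) costs at most $M$ in expectation. By Cauchy–Schwarz,
$$R_b(T)\le M\sqrt{Jn_0T}+2\Gamma\sqrt{(J\Lambda^2+\Pi+1)T}+M+1.$$
Substituting the parameters proves the theorem. ∎

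**Theorem 5.** Let $M\ge\xi+2$ and $K>2M$. Put $n=\lfloor(K-1)/2\rfloor$ and $N=n\binom n\xi/(m-1)$. For every algorithm and every $T\ge N^3$, there are a vector $\mu$ with $\mu_{(M)}\ge1/2$ and a blind attacker such that $R_b(T)\ge\sqrt{NT}/36$.

For fixed $M$ and $\xi$ we have $N=\Theta(K^{\xi+1})$. Thus, for fixed $\kappa\le1/2$, Theorem 4 is optimal in $K$ and $T$ in this range, up to logarithms.

*Proof:* Note that $N\ge3$, and let $\varepsilon=\frac16\sqrt{N/T}$.

In the reference environment $P_0$, channel 1 is always idle, a set $U$ of $n$ channels has idle probability $1/2$, and the remaining set $W$ is always busy. Given an action $a$ with $j=|a\cap W|$, the reference attacker blocks the $(\xi-j)_+$ lowest-numbered channels of $a\setminus W$. Call $a$ *cheap* if $1\in a$ and $j=\xi$, and *costly* otherwise.

An alternative is a pair $(H,k)$ with $H\subseteq W$, $|H|=\xi$ and $k\in U$. It raises the idle probabilities on $H$ to 1 and that of $k$ to $1/2+\varepsilon$. Its value is $V_b=(m+1)/2+\varepsilon$. Call a cheap action containing $H\cup\{k\}$ a *hit*.

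The attacker of this alternative blocks the reference set together with $H\cap a$, which is at most $\xi$ channels. If $a$ is cheap, $k\in a$ and $H\not\subseteq a$, it has spare strength, and it also blocks $k$ with probability $2\varepsilon/(1+2\varepsilon)$. The per-slot quantities are then as follows, since $\mathrm{kl}(\frac12,\frac12+\varepsilon)\le4\varepsilon^2$.

| Action | Expected regret | Divergence of $P_0$ from the alternative |
|---|---|---|
| Hit | $0$ | $\le4\varepsilon^2$ |
| Other cheap action | $\varepsilon$ | $0$ |
| Costly action | $\ge1/2$ | $\le4\varepsilon^2$ |

Stop at the $\lceil\varepsilon T\rceil$-th costly play or at slot $T$, whichever comes first. Let $Y$ count the hits up to then. In either case the per-slot expected regrets sum to at least $\varepsilon(T-Y)/2$.

Each action is a hit for at most a fraction $1/N$ of the alternatives, so the average of $\mathbb E_0Y$ over alternatives is at most $T/N$. Also $\varepsilon T+1\le T/N$, because $T\ge N^3$. The average divergence of the stopped histories is therefore at most $4\varepsilon^2\cdot2T/N=2/9$.

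By Pinsker's and Jensen's inequalities, the average of $\mathbb E_{(H,k)}Y$ is at most $T/N+T/3\le2T/3$. Some alternative thus has regret at least $\varepsilon T/6=\sqrt{NT}/36$. ∎

## VI. Conclusion

When the SUs outnumber the forged signals, the best guaranteed throughput on independent Bernoulli channels can be learned even against a reactive PU emulator. If the attacker senses the channels, the long-horizon minimax regret is $\Theta(\sqrt{(M-\xi)ST})$, so per-channel feedback gives no advantage in order. If it does not, and $M$ channels have idle probability bounded away from zero, moments of order $\xi+1$ reduce the dependence on $K$ from $K^{M/2}$ to $K^{(\xi+1)/2}$, up to logarithms.

Three questions remain open. For unknown $V$, the limiting constant is located only in $[1/2,1/\sqrt2]$. Theorem 4 requires known $\xi$ and $\kappa$, and its power of $M$ is not optimized. Finally, our guarantees are statistical, and we do not give an efficient implementation of Algorithm 3.

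## References

[1] S. Ye and S. Wang, "Toward order optimal channel access in unknown environments: An online learning method," *IEEE Trans. Commun.*, 2024, doi:10.1109/TCOMM.2024.3434960.

[2] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I," *IEEE Trans. Autom. Control*, vol. 32, no. 11, 1987.

[3] J.-Y. Audibert, S. Bubeck, and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, vol. 39, no. 1, 2014.

[4] J. Zimmert, H. Luo, and C.-Y. Wei, "Beating stochastic and adversarial semi-bandits optimally and simultaneously," in *Proc. ICML*, 2019.

[5] B. Chen, J. Lee, C. Kim, and J. Honda, "A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem," arXiv:2603.11764, 2026.

[6] P. Zhou and T. Jiang, "Toward optimal adaptive wireless communications in unknown environments," *IEEE Trans. Wireless Commun.*, vol. 15, no. 5, 2016.

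[7] S. Sawant *et al.*, "Learning to coordinate in a decentralized cognitive radio network in presence of jammers," arXiv:1803.06810, 2018.

[8] A. Richa, C. Scheideler, S. Schmid, and J. Zhang, "AntiJam: Efficient medium access despite adaptive and reactive jamming," arXiv:1007.4389, 2010.

[9] T. Lykouris, V. Mirrokni, and R. Paes Leme, "Stochastic bandits robust to adversarial corruptions," in *Proc. STOC*, 2018.

[10] V. Kosoy, "Imprecise multi-armed bandits," arXiv:2405.05673, 2024.

[11] A. Appel and V. Kosoy, "Regret bounds for robust online decision making," arXiv:2504.06820, 2025.

[12] F. Chen and A. Rakhlin, "Decision making in changing environments: Robustness, query-based learning, and differential privacy," arXiv:2501.14928, 2025.

[13] S. Ito, H. Luo, A. Maiti, T. Tsuchiya, and Y. Wu, "Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret," arXiv:2602.06348, 2026.

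[14] X. Sun and Y. Wang, "Online security learning in cooperative multi-agent systems under hidden Byzantine attacks," arXiv:2608.06520, 2026.

[15] J. Zimmert and Y. Seldin, "Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits," *J. Mach. Learn. Res.*, vol. 22, no. 28, 2021.

[16] G. Zhao, B. Zhu, J. Jiao, and M. I. Jordan, "Online learning in Stackelberg games with an omniscient follower," arXiv:2301.11518, 2023.

[17] Y. Han, Y. Wang, and X. Chen, "Adversarial combinatorial bandits with general non-linear reward functions," in *Proc. ICML*, 2021.

[18] P. Damaschke, "Threshold group testing," in *General Theory of Information Transfer and Combinatorics*. Springer, 2006.

[19] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press, 2018.

[20] J. Azéma and M. Yor, "Une solution simple au problème de Skorokhod," in *Séminaire de Probabilités XIII*. Springer, 1979.

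[21] S. Du *et al.*, "Bilinear classes: A structural framework for provable generalization in RL," in *Proc. ICML*, 2021.

[22] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, vol. 44, no. 2, 2019.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
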